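\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bt}{\boxtimes}
\newcommand{\lK}{\ell_{\mathrm K}}
\newcommand{\lmax}{\lambda_{\max}}

\title{The price of not knowing the model\\ in hypergraph community detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
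\maketitle

\begin{abstract}
The Kikuchi algorithms for hypergraph community detection, classical and quantum, never use the rule by which labels bias hyperedges. We determine what this costs in whitened block models of order $p\ge3$ with $k$ communities, at signal-to-noise ratio $o(n^{-p/4})$. When the rule is known, we give an explicit quantity $\ell_*$, a classical test running in time $n^{O(\ell_*)}$, and a lower bound against degree $\Omega(\ell_*)$. The constants depend only on $p$, even if $k$ grows with $n$. When the rule is unknown, the worst-case exponent rises to $\ell_*^{2-2/(p-1)}$ up to logarithms, again with an algorithm and a matching low-degree lower bound. Finally, the Kikuchi method is limited by the injective norm of a tensor, whereas $\ell_*$ is set by the injective norm of its Kronecker square. This norm is not multiplicative. As a result, for large fixed $k$ and almost every rule, the quantum Kikuchi algorithm of cost $n^{\ell/4}$ is outperformed by a classical algorithm of cost $n^{O(\ell/k)}$.
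\end{abstract}

\tableofcontents

\section{Introduction}

Planted inference is one of the few known sources of super-quadratic quantum speedups \cite{Has20,SOKB25}. Such a speedup is a constant factor in the exponent of the running time. To assess it, one must know how that exponent depends on the problem.

Schmidhuber and Zlokapa \cite{SZ25} brought these speedups to community detection. In their setting each of $n$ vertices carries one of $k$ labels, and a set of $p$ vertices forms a hyperedge with probability $\theta_0+\epsilon f$, where $f$ is a function of its labels. We call $f$ the \emph{profile}. It is \emph{whitened}, meaning that fewer than $p$ labels say nothing about the hyperedge. For one profile, the whitened indicator of equal labels, they analyze the level-$\ell$ Kikuchi method \cite{WAM19,Has20}, which costs about $n^\ell$ classically and $n^{\ell/4}$ quantumly. They also observe that their algorithm never consults $f$, and they expect it to serve unchanged for other profiles. In graph block models, ignorance of the parameters is often free \cite{AS15}. We ask whether that remains true here.
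\begin{quote}\centering
\emph{How much running time is lost by not knowing the profile?}
\end{quote}
Our answer has three parts.
\begin{itemize}
\item \textbf{The tradeoff for a known profile.} For every whitened profile we determine the degree $\ell_*$ of the detection problem, up to a factor depending only on $p$. There is a test running in time $n^{O(\ell_*)}$, and functions of degree $c\ell_*$ fail.
\item \textbf{The price of an unknown profile.} A single algorithm handles all profiles, with exponent $\tilde O(\ell_*^{2-2/(p-1)})$. This power is optimal in the low-degree framework. For example, take $p=4$ and $k\approx n^{1/5}$. There are models in which detection takes time $\exp(\tilde O(n^{2/5}))$ given $f$, but needs degree $n^{8/15}$ without it.
\item \textbf{A classical speedup over the quantum Kikuchi algorithm.} For fixed $k$, even $p$ and a typical profile, the Kikuchi method needs level $\Omega(k\ell_*)$. Our classical test then beats the quantum algorithm of \cite{SZ25} by a polynomial of degree $\Omega(k)$.
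\end{itemize}
The last result comes from a phenomenon familiar in quantum information. The injective norm of a tensor is not multiplicative under Kronecker products \cite{WH02}, and for random tensors maximally entangled states witness a large violation \cite{HW08,ZCH10}. The whitened indicator has no violation at even $p$. This is why the effect is invisible in \cite{SZ25}, whose theorems we do not contradict.

The closest lower bound is due to Kunisky \cite{Kun24}. It already involves the injective norm of the Kronecker square, which is his characteristic tensor up to scaling. It holds for fixed $k$, with an unspecified constant depending on $k$, so it cannot resolve the effects above. Algorithms without logarithmic loss are known for rank-one signals: see \cite{KX25,Li25} for Tensor PCA and \cite{Mao26a,SH26} for noisy XOR. The last of these extends to fixed, known Boolean planting laws. Our upper and lower bounds cover arbitrary profiles uniformly in $k$. The classical algorithm of \cite{GHOS25} improves quadratically on the Kikuchi method for XOR of large arity. Our improvement is unbounded already at $p=4$, though for different models. A computational price of adaptation is known in isotonic regression \cite{PS22}.

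Our statistic sums tensor networks, as in \cite{KMW24}, over color-coded vertices, as in \cite{AYZ95,Li25,Mao26a}. We analyze it by anti-concentration and never compute its planted variance. Gaussian anti-concentration was used for guiding states in \cite{Has20}, and added noise is used to strengthen tests in Gaussian models in \cite{NW26}.

\section{Technical summary}

Fix $p\ge3$. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences. So do the constants hidden in $n^{O(\cdot)}$. All other parameters may depend on $n$ unless we say otherwise. Running times count real arithmetic operations and Gaussian samples.

\begin{definition}[Whitened block model \cite{SZ25}]
A \emph{profile} is a symmetric function $f:[k]^p\to\R$ with $\sum_{a_1}f(a_1,\dots,a_p)=0$ for all $a_2,\dots,a_p$, normalized so that $\E_a f(a)^2=1$. Let $0<\theta_0\le1/2$ and $0<\epsilon\le\theta_0/\max|f|$. We observe $Y=(Y_S)_{S\in\binom{[n]}p}$.
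\begin{enumerate}
\item Under $\QQ$, the $Y_S$ are independent $\mathrm{Bern}(\theta_0)$ variables.
\item Under $\PP_f$, the labels $x\in[k]^n$ are uniform. Given $x$, the $Y_S$ are independent $\mathrm{Bern}(\theta_0+\epsilon f(x_S))$ variables.
\end{enumerate}
\end{definition}

\begin{problem}[Detection]
Given $Y$ and $\theta_0$, decide between $\QQ$ and $\PP_f$ with both error probabilities $o(1)$. An algorithm is \emph{informed} if it is also given $f$, and \emph{oblivious} otherwise.
\end{problem}

Write
\[
A_S=\frac{Y_S-\theta_0}{\sqrt{\theta_0(1-\theta_0)}},\qquad
\beta=\frac{\epsilon}{\sqrt{\theta_0(1-\theta_0)}},\qquad t=\beta^2n^{p/2}.
\]
\emph{We assume throughout that $t\to0$.} For fixed $k$, this says that the signal-to-noise ratio $\beta$ is below the polynomial-time scale $n^{-p/4}$ of \cite{SZ25}.

Let $d=k-1$, and let the coordinates of $\phi:[k]\to\R^d$ be an orthonormal basis of the mean-zero functions on $[k]$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. Then $\E\phi=0$, $\E\phi\phi^\top=I$ and $|\phi(a)|^2=d$. Every profile has the form
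\begin{equation}\label{eq:F}
f(a)=\langle F,\phi(a_1)\otimes\dots\otimes\phi(a_p)\rangle
\end{equation}
for a symmetric tensor $F$ with $|F|=1$.

The \emph{injective norm} $\|T\|$ is the maximum of $\langle T,u_1\otimes u_2\otimes\cdots\rangle$ over real unit vectors. For matrices it is the operator norm. The \emph{Kronecker product} $F\bt H$ of two order-$b$ tensors is the order-$b$ tensor with entry $F_aH_{a'}$ at $((a_1,a_1'),\dots,(a_b,a_b'))$. Thus
\begin{equation}\label{eq:kron}
\|F\bt H\|=\max_{\text{matrices }|G_1|,\dots,|G_b|\le1}\langle F,(G_1\otimes\dots\otimes G_b)H\rangle .
\end{equation}
For a partition $\cP$ of $[p]$, let $\|T\|_\cP$ be the injective norm after the legs in each block are merged into one leg. Define
\begin{equation}\label{eq:levels}
\ell_*=\min_{|\cP|\ge3}\big(t\,\|F\bt F\|_\cP\big)^{-2/(|\cP|-2)},\qquad
\lK=\big(t\,\|F\|^2\big)^{-2/(p-2)},\qquad \alpha=2-\frac2{p-1}.
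\end{equation}
All norms in \eqref{eq:levels} are at most $1$, so $\ell_*\to\infty$.

\begin{theorem}[Informed detection, informal]
An informed algorithm detects in time $n^{O(\ell_*)}$. Functions of degree $c\ell_*$ fail.
\end{theorem}

\begin{theorem}[Oblivious detection, informal]
An oblivious algorithm detects in time $n^{\tilde O(\ell_*^\alpha)}$. For some families of profiles, a function that does not depend on $f$ needs degree $\tilde\Omega(\ell_*^\alpha)$.
\end{theorem}

\begin{theorem}[Kikuchi method, informal]
For a fixed profile and even $p$, the Kikuchi method needs level at least $c\lK$. The ratio $\lK/\ell_*$ lies between $1$ and $k$, and it is at least $ck$ for a typical profile.
\end{theorem}

\begin{remark}[Coarse partitions]
For fixed $f$ and small $t$, the partition into singletons attains the minimum in \eqref{eq:levels}. The others matter when $k$ grows. For instance, let $p=6$ and let $F$ be proportional to the symmetrization of $I\otimes I\otimes I$. Singletons give the value $\Theta((d^3/t)^{1/2})$, while three pairs give $O(t^{-2})$.
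\end{remark}

\subsection{Organization of the paper}
Section~\ref{sec:test} presents the algorithms, Section~\ref{sec:low} the lower bounds, and Section~\ref{sec:kik} the comparison with the Kikuchi method. Their proofs are in Appendices~\ref{app:test}, \ref{app:low} and~\ref{app:kik}.

\section{The template test}\label{sec:test}

We count sub-hypergraphs in which every vertex has degree two. Under $\PP_f$, the expected signed count of such a shape is a contraction of copies of $F$, which can have either sign. We therefore weight each shape by the same contraction of a \emph{template} $H$, which serves as a guess for $F$ or for a small piece of it.

Fix a level $m$ and a partition $\cP$ of $[p]$ into consecutive intervals $B_1,\dots,B_b$, with $b\ge3$. Intervals suffice because $F$ is symmetric. We view $F$ as a tensor of order $b$.

\begin{definition}[Patterns and templates]
The \emph{nodes} are the $4m$ elements of $[2m]\times\{0,1\}$. A \emph{pattern} is a tuple $\sigma=(\sigma_1,\dots,\sigma_b)$ of perfect matchings of the nodes, such that
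\begin{itemize}
\item $\sigma_1$ pairs $(e,0)$ with $(e,1)$ for every $e$;
\item each $\sigma_h$ with $h\ge2$ matches $[m]\times\{z\}$ to $\{m+1,\dots,2m\}\times\{z\}$, for $z=0,1$.
\end{itemize}
For an order-$b$ tensor $T$, place a copy of $T$ at every node and contract the $h$th legs along $\sigma_h$ for each $h$. Call the result $T[\sigma]$, and put $Z(T)=\sum_\sigma T[\sigma]$. A \emph{template} is a choice of $\cP$ together with a nonzero order-$b$ tensor $H$ of any dimensions.
\end{definition}

Fix disjoint vertex \emph{classes} $V_{j,e}$, for $j\in[p]$ and $e\in[2m]$, each of size $N=\lfloor n/(2pm)\rfloor$.

\begin{definition}[Embeddings]\label{def:emb}
For every $h$ and every $j\in B_h$, an \emph{embedding} of $\sigma$ assigns one vertex to each pair of $\sigma_h$, using each of $V_{j,1},\dots,V_{j,2m}$ exactly once. Two restrictions apply.
\begin{itemize}
\item For $j=1$, the pair $\{(e,0),(e,1)\}$ uses $V_{1,e}$.
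\item For $j=p$, the pairs with second coordinate $z$ use the classes $V_{p,e}$ with $zm<e\le(z+1)m$.
\end{itemize}
In this way every node $i$ receives a set $S_i$ of $p$ vertices.
\end{definition}

Each pattern has
\begin{equation}\label{eq:M}
M=N^{2pm}\,((2m)!)^{p-2}\,(m!)^2\ \ge\ c^m n^{2pm}m^{-2m}
\end{equation}
embeddings. With independent standard Gaussians $g_v$ and $g_S$, set
\[
\Psi_H=\sum_\sigma H[\sigma]\sum_{\text{embeddings of }\sigma}\ \prod_{v\text{ used}}(1+g_v)\prod_{\text{nodes }i}(A_{S_i}+g_{S_i}),
\qquad \varsigma_H^2=2^{(2p+4)m}M\,Z(H\bt H).
\]

\begin{center}\textbf{Template test}\end{center}
\noindent\hrulefill\\
\textbf{Input:} The hypergraph $Y$, the density $\theta_0$, a level $m$, and a list of at most $e^{3m}$ templates.\\
\textbf{Algorithm:} Draw the Gaussians. Evaluate $\Psi_H$ and $\varsigma_H$ term by term for every template.\\
\textbf{Output:} Choose $\PP_f$ if $|\Psi_H|\ge e^{2m}\varsigma_H$ for some template, and $\QQ$ if not.

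\noindent\hrulefill

\begin{theorem}[Known profile]\label{thm:inf}
Suppose $m\ge C\ell_*$ and $mk\log n=o(n)$. Then the test with the single template $H=F$, at a partition attaining \eqref{eq:levels}, solves detection in time $n^{O(m)}$.
\end{theorem}

The partition need not be known, since all of them can be put on the list. For the oblivious test let $R=\lfloor m/\log m\rfloor$. The \emph{universal list} consists of all templates that have at most $R$ entries, all of them integers in $[-2R,2R]$, and whose legs have dimension at most $\sqrt R$. Its size is at most $2^pR^p(4R+1)^R\le e^{3m}$ for large $m$. It does not depend on $f$, $k$ or $\epsilon$.

\begin{theorem}[Unknown profile]\label{thm:obl}
Suppose $mk\log n=o(n)$. The test with the universal list solves detection in time $n^{O(m)}$ if either
\begin{enumerate}
\item[(a)] $m\ge\ell_*^{\alpha}(\log\ell_*)^{2p+2}$, or
\item[(b)] $m\ge C\ell_*$ and $k^p\le m/\log m$.
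\end{enumerate}
\end{theorem}

By (b), ignorance of $f$ costs at most a constant factor in the exponent when $k$ is fixed. The bound in (a) does not involve $k$.

\section{Lower bounds against low coordinate degree functions}\label{sec:low}

The observations are binary, so coordinate degree equals polynomial degree. Call $\psi$ a \emph{degree-$D$ statistic} if it is a polynomial in $Y$ of degree at most $D$ with $\E_\QQ\psi=0$ and $\E_\QQ\psi^2=1$. Strong separation in the sense of \cite{Kun24,SZ25} requires $\E_{\PP_f}\psi\to\infty$. Failure at degree $D$ is customarily read as evidence that time $n^{\tilde\Omega(D)}$ is needed. That reading is a heuristic, and it has counterexamples in other models \cite{Mao26b}. The theorems below do not depend on it.

\begin{theorem}[Known profile]\label{thm:inflow}
If $D\le c\ell_*$ and $Dk^2\le n$, then $\E_{\PP_f}\psi=o(1)$ uniformly over degree-$D$ statistics.
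\end{theorem}

For the oblivious bound, let $k=2\kappa$ and write labels as $(i,z)\in[\kappa]\times\{\pm1\}$. A symmetric sign tensor $\xi\in\{\pm1\}^{[\kappa]^p}$ defines the profile
\begin{equation}\label{eq:parity}
f_\xi\big((i_1,z_1),\dots,(i_p,z_p)\big)=\xi_{i_1\dots i_p}\,z_1\cdots z_p .
\end{equation}
In words, each vertex has a type and a spin, and each combination of types prefers one parity of the spins.

\begin{theorem}[Unknown profile]\label{thm:obllow}
Let $k\to\infty$ be even and suppose $\bar t:=t(\log k)^p\to0$. There is a set $\mathcal F$, containing a $1-o(1)$ fraction of the profiles \eqref{eq:parity}, with the following properties. Every $f\in\mathcal F$ has $\ell_*\le(k^{p/2}/t)^{2/(p-2)}$. If
\[
D=o\big((k^p/\bar t\,)^{2/(p-1)}\big)\qquad\text{and}\qquad Dk^2\le n,
\]
then for uniform $f\in\mathcal F$:
\begin{enumerate}
\item[(a)] every degree-$D$ statistic satisfies $\E_f|\E_{\PP_f}\psi|=o(1)$;
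\item[(b)] every list of $L$ degree-$D$ statistics, with $L\to\infty$ and $L\le e^D$, satisfies $\max_i|\E_{\PP_f}\psi_i|\le L^{o(1)}$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}[The power $\alpha$ is optimal]
Take $k\le n^{1/5}$ and $t=(\log k)^{-p-1}$. Then $\ell_*=\tilde O(k^{p/(p-2)})$, while Theorem~\ref{thm:obllow} applies at
\[
D=k^{2p/(p-1)}=\big(k^{p/(p-2)}\big)^\alpha .
\]
This matches Theorem~\ref{thm:obl}(a) up to logarithms. Part (b) covers tests that search a list and use Chebyshev's inequality under $\QQ$, as ours does, since these need a mean of order $\sqrt L$. The power is $1$ at $p=3$ and $4/3$ at $p=4$, and it tends to $2$.
\end{remark}

\section{Comparison with the Kikuchi method}\label{sec:kik}

In this section $p=2q\ge4$, and $k$ and $f$ are fixed. The level-$\ell$ bosonic Kikuchi matrix $\cK$ of \cite{SZ25} is indexed by $\ell$-tuples of distinct vertices. Its entry is $A_S$ when two tuples differ in exactly $q$ positions and the $2q$ entries there form a $p$-set $S$. All other entries vanish.

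Call a level \emph{adequate} if there is a threshold $\tau>0$ such that, with high probability, $\lmax(\cK)\le\frac23\tau$ under $\QQ$ and $\lmax(\cK)\ge\frac43\tau$ under $\PP_f$. The algorithms of \cite{SZ25} are run at such a level. The quantum one makes about $n^{\ell/4}$ rounds of amplitude amplification.

\begin{theorem}\label{thm:kik}
Suppose $\theta_0\ge1/n$ and $q\le\ell\le\lK=o(\sqrt n)$. The Kikuchi matrices under $\PP_f$ and $\QQ$ can be coupled so that, with high probability,
\[
\left|\frac{\lmax(\cK_{\PP})}{\lmax(\cK_{\QQ})}-1\right|\le C\Big(\frac{\ell}{\lK}\Big)^{(p-2)/4}+o(1).
\]
In particular, every adequate level is at least $c\lK$ for large $n$.
\end{theorem}

For small $t$, \eqref{eq:levels} gives $\lK/\ell_*=\Gamma^{2/(p-2)}$, where $\Gamma=\|F\bt F\|/\|F\|^2$.

\begin{proposition}[Failure of multiplicativity]\label{prop:mult}\leavevmode
\begin{enumerate}
\item[(a)] Every profile has $1\le\Gamma\le d^{(p-2)/2}$.
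\item[(b)] The whitened indicator $f(a)\propto\sum_{i}\prod_j(1_{a_j=i}-1/k)$ has $\Gamma=1$.
\item[(c)] If $F$ is uniform on the unit sphere of symmetric tensors, then $\Gamma\ge c\,d^{(p-2)/2}$ with probability at least $1-e^{-k}$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:beat}
The following holds for all but an $e^{-k}$ fraction of profiles. Suppose $\theta_0\ge1/n$ and $\lK=o(\sqrt n)$, and let $\ell$ be any adequate level. Then an oblivious classical algorithm solves detection in time $n^{C\ell/k}$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:kik} and Proposition~\ref{prop:mult}(c) give $\ell\ge ck\ell_*$. Apply Theorem~\ref{thm:obl}(b) with $m=\lceil C\ell_*\rceil$.
\end{proof}

\begin{remark}[Size of the gap]
The same conclusion holds if adequacy only asks for a fixed ratio $1+\delta$, with $C$ depending also on $\delta$. We make no claim about tests that read $\lmax$ to vanishing relative precision.
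\end{remark}

\section{Conclusion}

For a fixed profile, marginal order gives the slope of the tradeoff between signal and time. We have located the tradeoff itself through the norms of $F\bt F$. With many communities it also depends on whether the profile is known. Three questions remain open.
\begin{itemize}
\item \emph{Quantum speedups at the right exponent.} Corollary~\ref{cor:beat} concerns one quantum algorithm. A Kikuchi matrix built from $A\bt F$ is a natural candidate for a quartic speedup at level $O(\ell_*)$.
\item \emph{Stronger signals.} When $k$ grows, detection may stay hard for some $t\gg1$. We do not determine the price of an unknown profile there.
\item \emph{Recovery.} We treat detection only.
\end{itemize}

\appendix

\section{Correctness and efficiency of the template test}\label{app:test}

In this appendix tensors have order $b$, so $\|F\bt F\|$ stands for $\|F\bt F\|_\cP$. Note that $(F\bt H)[\sigma]=F[\sigma]H[\sigma]$.

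\subsection{Pattern sums}

\begin{lemma}\label{lem:Z}
Every real tensor $T$ satisfies $Z(T)\ge(m!)^{2(b-1)}\|T\|^{4m}$. If all its legs have dimension at most $m$, then also $Z(T)\le C^m(m!)^{2(b-1)}\|T\|^{4m}$.
\end{lemma}
\begin{proof}
View $T^{\otimes m}$ as a matrix $X$ whose rows are indexed by the $m$ copies of the first leg. Let $\Pi=\Pi_2\otimes\dots\otimes\Pi_b$, where $\Pi_h$ projects the $m$ copies of leg $h$ onto their symmetric subspace. For each $z$, summing over the matchings of the nodes $(\cdot,z)$ gives the matrix $(m!)^{b-1}X\Pi X^\top$. The matching $\sigma_1$ takes the entrywise inner product of these two matrices. Hence
\[
Z(T)=(m!)^{2(b-1)}\,|X\Pi X^\top|^2 .
\]
Let $u_1,\dots,u_b$ attain $\|T\|$. Each $u_h^{\otimes m}$ is symmetric, so $\|X\Pi\|\ge\|T\|^m$. This gives the lower bound.

For the upper bound, use $|X\Pi X^\top|\le\operatorname{tr}X\Pi X^\top$. A leg of dimension $w\le m$ has $\Pi_h=\binom{w+m-1}{m}\E(y_hy_h^*)^{\otimes m}$, where $y_h$ is a uniform complex unit vector. The binomial coefficient is at most $4^m$. Therefore
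\[
\operatorname{tr}X\Pi X^\top\le4^{bm}\,\E|T(\cdot,y_2,\dots,y_b)|^{2m}\le4^{bm}\big(2^{b/2}\|T\|\big)^{2m}.
\]
The last step splits each $y_h$ into real and imaginary parts.
\end{proof}

\subsection{Analysis in the random case}

For a node $i=(e,z)$, let $\mathcal B_i$ be the collection of sets that can occur as $S_i$. By the two restrictions in Definition~\ref{def:emb}, such a set determines $e$ and $z$. So the collections $\mathcal B_i$ are disjoint.

It follows that the unordered family $\{S_i\}$ determines each $S_i$, and hence the pattern and the embedding. Distinct terms of $\Psi_H$ are thus orthogonal under $\QQ$. Each term has $2pm+4m$ independent factors of second moment $2$, so $\E_\QQ\Psi_H^2=\varsigma_H^2$. By Chebyshev's inequality and a union bound, the test errs under $\QQ$ with probability at most $e^{3m}e^{-4m}=o(1)$.

There are at most $n^{4pm}$ terms. Our templates have at most $n^p$ entries, so each $H[\sigma]$ takes time $n^{O(m)}$ to compute. This proves the running time bounds.

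\subsection{Analysis in the planted case}

\begin{lemma}[Anti-concentration]\label{lem:anti}
Let $X_1,\dots,X_r$ be independent random vectors of the form $X_i=X_i'+\rho_ig_i$. Here $\rho_i>0$, the vector $g_i$ is standard Gaussian and independent of $X_i'$, and $\operatorname{Cov}X_i'\preceq5\rho_i^2I$. Then every multilinear form $\Psi=\Psi(X_1,\dots,X_r)$ satisfies
\[
\E|\Psi|^{-1/2}\le10^r\,|\E\Psi|^{-1/2}.
\]
\end{lemma}
\begin{proof}
Integrating out one vector at a time reduces the claim to $r=1$. We may assume $\Psi=\langle u,X_1\rangle$ and $\E\Psi=1$. Put $\rho=\rho_1|u|$. The density of $\Psi$ is at most $1/(\rho\sqrt{2\pi})$, and its variance is at most $6\rho^2$. For $\delta\le1/2$ this gives
\[
\Pr[|\Psi|\le\delta]\le\min(\delta/\rho,\,24\rho^2)\le(\delta/\rho)^{2/3}(24\rho^2)^{1/3}\le3\delta^{2/3}.
\]
The final bound is trivial for $\delta>1/2$. Hence $\E|\Psi|^{-1/2}\le1+\int_1^\infty3y^{-4/3}\,dy=10$.
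\end{proof}

\begin{proposition}\label{prop:crit}
Let $m\to\infty$ with $mk\log n=o(n)$. Suppose that $H=F$, or that all legs of $H$ have dimension at most $\sqrt m$. If
\begin{equation}\label{eq:crit}
t\,m^{(b-2)/2}\,\frac{\|F\bt H\|^2}{\|H\bt H\|}\ge C,
\end{equation}
then $|\Psi_H|\ge e^{2m}\varsigma_H$ with high probability under $\PP_f$.
\end{proposition}
\begin{proof}
\emph{The mean.} Each used vertex lies in exactly two of the sets $S_i$, and $\E\phi\phi^\top=I$. So $\mu:=\E_{\PP_f}\Psi_H=\beta^{4m}M\,Z(F\bt H)$. By \eqref{eq:M} and Lemma~\ref{lem:Z},
\[
\frac{\mu^2}{\varsigma_H^2}\ge c^m\,t^{4m}m^{-2m}\,\frac{Z(F\bt H)^2}{Z(H\bt H)}
\ge\left(c\,t\,m^{(b-2)/2}\frac{\|F\bt H\|^2}{\|H\bt H\|}\right)^{4m}.
\]
When $H=F$, only the lower bound of the lemma is needed. It now suffices to show that $|\Psi_H|\ge c^m\mu$ with high probability.

\emph{Hyperedges.} Condition on $x$ and $(g_v)$, and let $\bar\Psi$ be the conditional mean of $\Psi_H$. The statistic is multilinear in the $4m$ independent vectors $(A_S+g_S)_{S\in\mathcal B_i}$. Since $|\epsilon f|\le\theta_0\le1/2$, each $A_S$ has conditional variance at most $2$. By Lemma~\ref{lem:anti}, the conditional mean of $|\Psi_H|^{-1/2}$ is at most $10^{4m}|\bar\Psi|^{-1/2}$.

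\emph{Vertices.} The quantity $\bar\Psi$ is a multilinear form in $2pm$ vectors $y\in\R^k$, one for each class $V$, where
\[
y(a)=\sum_{v\in V:\,x_v=a}(1+g_v).
\]
Put $\rho^2=N/(2k)$, and let $\mathcal E$ be the event that every label occurs at least $\rho^2$ times in every class. A Chernoff bound gives $\Pr[\mathcal E^c]\le2pmk\,e^{-N/(8k)}=o(1)$.

Given $\mathcal E$, the classes are still independent. By symmetry among the labels, each $y(a)$ still has mean $N/k$. Thus $\E[\bar\Psi\mid\mathcal E]=\mu$. If $N_a$ are the label counts in a class, then in law
\[
y(a)=\Big(N_a+\sqrt{N_a-\rho^2}\,g_a'\Big)+\rho g_a''
\]
with independent standard Gaussians $g_a',g_a''$. The covariance of $(N_a)$ is at most $(N/k)I$ before conditioning, and at most twice that afterwards. So the vector in parentheses has covariance at most $5\rho^2I$, and Lemma~\ref{lem:anti} applies again. Altogether,
\[
\E\big[|\Psi_H|^{-1/2}\mid\mathcal E\big]\le10^{(2p+4)m}\mu^{-1/2}.
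\]
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
For $H=F$, the left side of \eqref{eq:crit} equals $(m/\ell_*)^{(b-2)/2}$.
\end{proof}

\subsection{Small templates}

Take singular value decompositions of the $G_h$ in \eqref{eq:kron} and apply Cauchy--Schwarz. This gives
\begin{equation}\label{eq:diag}
\|F\bt F\|=\max\ \sum_aF_a^2\prod_{h=1}^b\gamma_h(a_h),
\end{equation}
where the maximum is over orthonormal bases of the legs and nonnegative unit vectors $\gamma_h$. Choosing constant vectors $\gamma_h$ shows that every tensor $H$ with at most $R$ entries satisfies
\begin{equation}\label{eq:flat}
\|H\bt H\|\ge|H|^2/\sqrt R .
\end{equation}
A \emph{compression} $H_0$ of $F$ is its restriction to a product of subspaces, written in orthonormal bases. By \eqref{eq:kron}, $\|F\bt H\|\ge\|H_0\bt H\|$ for every $H$.

\begin{lemma}[Compression]\label{lem:comp}
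Let $|F|=1$, $\Lambda=\|F\bt F\|$ and $J=\lceil\log_2(2/\Lambda)\rceil$. For every $R\ge1$, some compression $H_0$ with at most $R$ entries satisfies
\[
\|H_0\bt H_0\|\ge cJ^{-b}\min\big(\Lambda,\ \sqrt R\,\Lambda^2\big).
\]
\end{lemma}
\begin{proof}
Fix a maximizer in \eqref{eq:diag}. The terms in which some $\gamma_h(a_h)\le\Lambda/2$ sum to at most $\Lambda/2$. For $u\in[J]$, let $r_{h,u}$ be the number of indices at which $\gamma_h\in(2^{-u},2^{1-u}]$. Then $\sum_u4^{-u}r_{h,u}\le1$, so $\sum_u2^{1-u}\sqrt{r_{h,u}}\le2\sqrt J$.

Each $\mathbf u\in[J]^b$ selects a subtensor of $F$ with $R_{\mathbf u}=\prod_hr_{h,u_h}$ entries. Let $w_{\mathbf u}\le1$ be its squared Euclidean norm. Ignoring empty subtensors,
\[
\frac\Lambda2\le\sum_{\mathbf u}w_{\mathbf u}\prod_h2^{1-u_h}\le(2\sqrt J)^b\max_{\mathbf u}\frac{w_{\mathbf u}}{\sqrt{R_{\mathbf u}}}.
\]
Take a maximizing $\mathbf u$. If $R_{\mathbf u}\le R$, then \eqref{eq:flat} proves the claim.

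Otherwise, repeatedly pick a leg of dimension at least two and delete its slice of least norm. A deletion does not decrease the mean squared entry, and it removes at most half of the entries. Stop at the first size $R'\le R$, so that $R'>R/2$. By \eqref{eq:flat} and $w_{\mathbf u}\le1$,
\[
\|H_0\bt H_0\|\ge\sqrt{R'}\,\frac{w_{\mathbf u}}{R_{\mathbf u}}\ge\sqrt{R/2}\,\Big(\frac{w_{\mathbf u}}{\sqrt{R_{\mathbf u}}}\Big)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obl}]
Use a partition attaining $\ell_*$. Let $H_0$ be a nonzero compression of $F$ with at most $R$ entries. Restricting each leg to the span of its fibers changes no norm. Afterwards each dimension is at most the product of the others, and hence at most $\sqrt R$.

Scale $H_0$ to $\tilde H=\lambda H_0$ with $|\tilde H|=2R$. Rounding to the nearest integers gives $H=\tilde H+\Delta$, which is on the universal list, with $|\Delta|\le\sqrt R/2$. By \eqref{eq:flat}, $\eta:=\|\tilde H\bt\tilde H\|\ge4R^{3/2}$. So $|\tilde H||\Delta|$ and $|\Delta|^2$ are both at most $\eta/4$. Since $\|X\bt X'\|\le|X||X'|$, the triangle inequality gives
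\[
\frac{\|F\bt H\|^2}{\|H\bt H\|}\ge\frac{\lambda^{-2}(3\eta/4)^2}{7\eta/4}\ge\frac14\|H_0\bt H_0\|.
\]
In case (b), take $H_0=F$. Then \eqref{eq:crit} holds.

In case (a), take $H_0$ from Lemma~\ref{lem:comp}. We have $t\Lambda=\ell_*^{-(b-2)/2}$ and $t\le1$. Hence $J\le C\log\ell_*$ and $t\Lambda^2\ge\ell_*^{-(b-2)}$. The left side of \eqref{eq:crit} is therefore at least
\[
\frac{c}{(\log\ell_*)^p}\min\left\{\Big(\frac m{\ell_*}\Big)^{(b-2)/2},\ \frac1{\sqrt{\log m}}\Big(\frac{m}{\ell_*^{2(b-2)/(b-1)}}\Big)^{(b-1)/2}\right\}.
\]
Since $1\le2(b-2)/(b-1)\le\alpha$, this tends to infinity. Proposition~\ref{prop:crit} applies in both cases.
\end{proof}

\section{Proofs of the lower bounds}\label{app:low}

\subsection{Reduction to a Gaussian chaos}

The next lemma allows any $\phi$ in \eqref{eq:F} with $\E\phi=0$, $\E\phi\phi^\top=I$ and $|\phi|^2\le k$. Its first step is the usual two-replica bound, as in \cite{Kun24}.

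\begin{lemma}\label{lem:chaos}
Let $f,f'$ be independent and identically distributed profiles, with tensors $F,F'$. Let $G_1,\dots,G_p$ be independent standard Gaussian matrices, and put $Q=\langle F,(G_1\otimes\dots\otimes G_p)F'\rangle$. If $Dk^2\le n$, then every degree-$D$ statistic satisfies
\[
\big(\E_f|\E_{\PP_f}\psi|\big)^2\le\sum_{s=2}^D\left(\frac{Ct\,\|Q\|_{L^s}}{s}\right)^s .
\]
\end{lemma}
\begin{proof}
The products $\prod_{S\in\cS}A_S$ form an orthonormal basis under $\QQ$. Their means under $\PP_f$ are $\beta^{|\cS|}\E_x\prod_{S\in\cS}f(x_S)$, and these vanish when $|\cS|=1$. Let $\chi(f)$ be the sign of $\E_{\PP_f}\psi$. By Cauchy--Schwarz, the left side is at most
\[
\sum_{s=2}^D\frac{\beta^{2s}}{s!}\sum_{S_1,\dots,S_s}\Big(\E\,\chi(f)\prod_{i}f(x_{S_i})\Big)^2
=\sum_{s=2}^D\frac{\beta^{2s}}{s!}\E\big[\chi(f)\chi(f')U^s\big].
\]
Here $U=\sum_Sf(x_S)f'(x_S')$ for independent labelings $x,x'$. Allowing repeated $S_i$ only added squares. It remains to show that $\|U\|_{L^s}\le Cn^{p/2}\|Q\|_{L^s}$ for $2\le s\le D$.

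The vectors $y_v=\phi(x_v)\otimes\phi(x_v')$ are independent and centered, with identity covariance and norm at most $k$. Color the vertices independently and uniformly from $[p]$, and let $W_j$ be the sum of the $y_v$ of color $j$. Then
\[
U=\frac{p^p}{p!}\,\E_{\text{coloring}}\langle F\bt F',W_1\otimes\dots\otimes W_p\rangle .
\]
By Minkowski's inequality we may fix the coloring, and then the $W_j$ are independent. For a fixed vector $u$, Bernstein's inequality and $sk^2\le n$ give
\[
\|\langle u,W_j\rangle\|_{L^s}\le C(\sqrt{sn}+sk)|u|\le C\sqrt n\,\|\langle u,G_j\rangle\|_{L^s}.
\]
Use this to replace $W_1,\dots,W_p$ by $G_1,\dots,G_p$ one at a time, conditioning on everything else.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inflow}]
Lata{\l}a's theorem \cite{Lat06} states that, for an order-$p$ tensor $T$, independent standard Gaussian vectors $g_j$ and $s\ge2$,
\[
\|\langle T,g_1\otimes\dots\otimes g_p\rangle\|_{L^s}\le C\sum_\cP s^{|\cP|/2}\|T\|_\cP .
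\]
Apply it to $T=F\bt F$ with $s\le\ell_*$. A partition with at most two blocks contributes at most $Ct$ to $t\|Q\|_{L^s}/s$. By \eqref{eq:levels}, any other partition contributes at most $C(s/\ell_*)^{(|\cP|-2)/2}$. So the $s$th term in Lemma~\ref{lem:chaos} is at most $(Ct+C\sqrt{s/\ell_*})^s$. For large $n$ and $s\le c\ell_*$ this is at most $2^{-s}$, and it tends to zero for each fixed $s$. The sum is $o(1)$.
\end{proof}

\subsection{Random parity profiles}

For the profiles \eqref{eq:parity}, use $\phi(i,z)=\sqrt\kappa\,z\,e_i\in\R^\kappa$ and $F=\kappa^{-p/2}\xi$. Completing $\phi$ to a basis only pads $F$ with zeros. By \eqref{eq:flat}, $\|F\bt F\|\ge\kappa^{-p/2}$, which gives the bound on $\ell_*$ in Theorem~\ref{thm:obllow}. Let $\mathcal F$ consist of the profiles whose sign tensor satisfies \eqref{eq:good} below.

\begin{lemma}\label{lem:good}
With probability $1-o(1)$, a uniform symmetric sign tensor satisfies
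\begin{equation}\label{eq:good}
|(P_1\otimes\dots\otimes P_p)\xi|^2\le C\big(R+\kappa\sqrt R\big),\qquad R=\prod_j\operatorname{rank}P_j,
\end{equation}
for all orthogonal projections $P_1,\dots,P_p$.
\end{lemma}
\begin{proof}
Fix ranks $r_j\ge1$ and let $r=\max_jr_j$. Consider the multilinear form $\langle\xi,(W_1\otimes\dots\otimes W_p)X\rangle$, over tensors with $|X|\le1$ and $\kappa\times r_j$ matrices with $\|W_j\|\le1$. Its supremum bounds $|(P_1\otimes\dots\otimes P_p)\xi|$.

The supremum is at most twice the maximum over $\frac1{2p+2}$-nets of the $p+1$ unit balls. The product of these nets has size at most $e^{C(R+\kappa r)}$. At each point the form is a Rademacher sum of variance at most $p!$. By Hoeffding's inequality, with probability at least $1-\kappa^pe^{-\kappa}$ the left side of \eqref{eq:good} is at most $C(R+\kappa r)$ for all choices of ranks.

In particular $\|\xi\|^2\le C\kappa$. Summing over the $R/r$ fibers along a leg of rank $r$ gives the second bound $C\kappa R/r$. Finally, $\min(r,R/r)\le\sqrt R$.
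\end{proof}

\begin{lemma}\label{lem:Q}
For $f,f'$ independent and uniform in $\mathcal F$, and $s\ge2$,
\[
\|Q\|_{L^s}\le C(\log\kappa)^p\,\sqrt s\,\big(1+\sqrt s/\kappa\big)^p .
\]
\end{lemma}
\begin{proof}
The set $\mathcal F$ has probability at least $1/2$. So Khintchine's inequality gives, for every fixed $X$,
\begin{equation}\label{eq:khin}
\|\langle X,\xi'\rangle\|_{L^s}\le C\sqrt s\,|X|.
\end{equation}

\emph{Step 1: fixed matrices.} Fix $\xi$ satisfying \eqref{eq:good} and matrices with $|W_j|\le1$. We claim that
\begin{equation}\label{eq:fixed}
\|\langle\xi,(W_1\otimes\dots\otimes W_p)\xi'\rangle\|_{L^s}\le C(\log\kappa)^p(\sqrt s+\kappa).
\end{equation}
Order the singular values of $W_j$ decreasingly, and group those with indices in $[2^u,2^{u+1})$. This splits $W_j$ into at most $\log_2(2\kappa)$ pieces. A piece of rank $r_j$ has operator norm at most $2^{-u/2}\le r_j^{-1/2}$.

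Let $W$ be a tensor product of one piece from each leg, and put $R=\prod_jr_j$, so that $\|W\|\le R^{-1/2}$. If $R\le\kappa^2$, apply \eqref{eq:good} to both $\xi$ and $\xi'$. This gives $|\langle\xi,W\xi'\rangle|\le C(\sqrt R+\kappa)\le C\kappa$. If $R>\kappa^2$, then \eqref{eq:good} gives $|W^\top\xi|\le C$, and \eqref{eq:khin} gives the bound $C\sqrt s$. Summing over the choices of pieces proves \eqref{eq:fixed}.

\emph{Step 2: Gaussian matrices.} Write $G_j=G_j^0+G_j^1$, where $G_j^0$ is the Euclidean projection of $G_j$ onto $\{G:\|G\|\le4\sqrt\kappa\}$. Then $|G_j^0|\le4\kappa$. Since $\E\|G_j\|\le2\sqrt\kappa$, this set has probability at least $1/2$. Gaussian concentration for the distance to it gives $\big\||G_j^1|\big\|_{L^s}\le C\sqrt s$.

Expand $\kappa^pQ$ into $2^p$ terms and condition on $\xi$ and the $G_j$. By \eqref{eq:khin}, the term that uses only the $G_j^0$ has $L^s$ norm at most
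\[
C\sqrt s\,(4\sqrt\kappa)^p|\xi|\le C\sqrt s\,\kappa^p .
\]
Every other term contains some $G_j^1$. By \eqref{eq:fixed} and the independence of the $G_j$, its $L^s$ norm is at most
\[
C(\log\kappa)^p(\sqrt s+\kappa)\cdot\sqrt s\,(\sqrt s+\kappa)^{p-1}.
\]
Dividing by $\kappa^p$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obllow}]
By Lemma~\ref{lem:Q} and the assumption on $D$, there is $\delta=o(1)$ such that
\[
\frac{t\,\|Q\|_{L^s}}{s}\le C\bar t\,\big(s^{-1/2}+s^{(p-1)/2}\kappa^{-p}\big)\le\delta\qquad\text{for }2\le s\le2D .
\]
Lemma~\ref{lem:chaos} now gives (a).

For (b), partition $\mathcal F$ according to an index $i$ that maximizes $|\E_{\PP_f}\psi_i|$. The parts of measure below $L^{-2}$ have total measure at most $1/L$. Conditioning both $f$ and $f'$ on any other part multiplies expectations of nonnegative variables by at most $L^4$. With $u=\log L\le D$, the conditional $L^s$ norm of $Q$ is then at most $e^4\|Q\|_{L^{s+u}}$. Applied to this part, Lemma~\ref{lem:chaos} gives the bound
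\[
\sum_{s=2}^D\Big(C\delta\,\frac{s+u}{s}\Big)^s\le\sum_{s\ge2}(2C\delta)^s+\sum_{s\ge2}\frac{(2C\delta u)^s}{s!}\le L^{o(1)}.
\]
Markov's inequality completes the proof.
\end{proof}

\section{Limits of the Kikuchi method}\label{app:kik}

Write $\cK=\sum_SA_S\cK^{(S)}$. Each $\cK^{(S)}$ is a symmetric $0/1$ matrix with row sums at most $q!$. The matrix $\sum_S(\cK^{(S)})^2$ has row sums at most $\ell^qn^q$.

We also use a second description. Extend $A$ to a symmetric tensor that vanishes on repeated indices, and let $\hat A$ be its $n^q\times n^q$ flattening. Then $\cK$ is a principal submatrix of $\sum_{I\in\binom{[\ell]}q}\hat A_I$, where $\hat A_I$ acts on the factors $I$ of $(\R^n)^{\otimes\ell}$. Put $\nu=\ell^{(q+1)/2}n^{q/2}$, and assume the hypotheses of Theorem~\ref{thm:kik}.

\subsection{Analysis in the random case}

The scale $\nu$ is that of the Gaussian Kikuchi matrix \cite{KX25}. We need a lower bound for the Bernoulli matrix on tuples.

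\begin{lemma}\label{lem:null}
Under $\QQ$, $\lmax(\cK)\ge c\nu$ with high probability.
\end{lemma}
\begin{proof}
Let $V^+$ be the first $\lfloor n/2\rfloor$ vertices. Form $\cK'$ by keeping only the terms with $|S\cap V^+|$ odd. Conjugating by the diagonal matrix with entry $(-1)^{|U\cap V^+|}$ at the tuple $U$ sends $\cK'$ to $-\cK'$. By this symmetry and Jensen's inequality,
\[
\E\lmax(\cK)\ge\E\lmax(\cK')=\E\|\cK'\|.
\]
Let $r=\lceil\ell/p\rceil$, and expand $\E[(\cK')^{2r}]_{UU}$ over closed walks. All terms are nonnegative, because every moment of $A_S$ is nonnegative when $\theta_0\le1/2$.

We count only some of the walks. Pair the $2r$ steps, in one of at least $r!$ ways. Give the pairs disjoint $q$-sets of positions, in one of at least $(c\ell)^{qr}$ ways. The first step of a pair fills its positions with previously unused vertices, subject to the parity constraint, in one of at least $(n/3)^q$ ways. The second step undoes the first. These walks are distinct and each contributes $1$. Hence $(\E\|\cK'\|^{2r})^{1/2r}\ge c\nu$.

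Both $\|\cK'\|$ and $\lmax(\cK)$ are convex functions of $Y$. By the second description of $\cK$, their Lipschitz constants are at most $C\ell^q\theta_0^{-1/2}=o(\nu/\sqrt\ell)$. A convex $1$-Lipschitz function of independent $[0,1]$ variables is subgaussian about its mean, with an absolute constant \cite{Tal96}. So both functions are within $o(\nu)$ of their means in $L^{2r}$, and the lemma follows.
\end{proof}

\subsection{Analysis in the planted case}

\begin{lemma}\label{lem:signal}
With high probability over $x$,
\[
\big\|\E_{\PP_f}[\cK\mid x]\big\|\le C\beta n^q\ell^q\big(\|F\|+d^2/\ell+o(1)\big).
\]
\end{lemma}
\begin{proof}
Let $\Phi$ be the $n\times d$ matrix with rows $\phi(x_v)$. On distinct indices, $\E[A\mid x]$ agrees with $\beta\Phi^{\otimes p}F$. Restoring the repeated indices changes the Kikuchi matrix by a symmetric matrix with absolute row sums $O_f(\beta\ell^qn^{q-1})$.

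By the law of large numbers, $\Phi=\sqrt n\,W(I+o(1))$ for an isometry $W$. Split each factor $\R^n$ into the range of $W$ and its orthogonal complement. Up to an error $o(\beta n^q\ell^q)$, we must then bound a direct sum of operators $\beta n^q\sum_{I\in\binom{[\ell']}q}\hat F_I$ on $(\R^d)^{\otimes\ell'}$, with $q\le\ell'\le\ell$.

The normalized projection onto an extremal eigenspace of such an operator is a permutation-invariant state. By the finite quantum de Finetti theorem \cite{CKMR07}, the $q$-body marginal of any such state is within $Cd^2/\ell'$, in trace norm, of a mixture of states $\varrho^{\otimes q}$. Diagonalize $\varrho$ and split its eigenvectors into real and imaginary parts. This gives $|\operatorname{tr}\hat F\varrho^{\otimes q}|\le2^q\|F\|$. Since $\|\hat F\|\le1$, we obtain
\[
\Big\|\sum_I\hat F_I\Big\|\le\binom{\ell'}q\Big(2^q\|F\|+\frac{Cd^2}{\ell'}\Big)\le C\ell^q\Big(\|F\|+\frac{d^2}\ell\Big).\qedhere
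\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kik}]
Generate $Y_S$ in both models by thresholding one uniform variable. Let $\Delta_S$ be the difference between the two values of $A_S$. Given $x$, the $\Delta_S$ are independent, with mean $\beta f(x_S)$, and
\[
|\Delta_S|\le C\sqrt n,\qquad \E\Delta_S^2=\frac{\epsilon|f(x_S)|}{\theta_0(1-\theta_0)}=O_f(n^{-1/2}).
\]
Apply the matrix Bernstein inequality \cite{Tro12} in dimension at most $n^\ell$. With high probability,
\[
\big\|\cK_\PP-\cK_\QQ-\E_{\PP_f}[\cK\mid x]\big\|=O_f\big(\nu\,n^{-1/4}\sqrt{\log n}+\ell\sqrt n\log n\big)=o(\nu).
\]
By Lemmas~\ref{lem:null} and~\ref{lem:signal}, the relative change in $\lmax$ is at most
\[
C\sqrt{t\,\ell^{q-1}}\,\big(\|F\|+d^2/\ell+o(1)\big)+o(1).
\]
Here $\sqrt{t\,\ell^{q-1}}\,\|F\|=(\ell/\lK)^{(p-2)/4}\le1$. The term with $d^2/\ell$ tends to zero along every subsequence with $\ell\to\infty$. It also does so when $\ell$ is bounded, because $t\to0$.
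\end{proof}

\subsection{Proof of Proposition~\ref{prop:mult}}

(a) Rank-one matrices $G_j$ in \eqref{eq:kron} give $\Gamma\ge1$. For the upper bound, fix $a_3,\dots,a_p$ in \eqref{eq:diag}. The matrix $(F_a^2)_{a_1,a_2}$ has row and column sums at most $\|F\|^2$, so its operator norm is at most $\|F\|^2$. Summing over the remaining indices costs a factor $\prod_{j\ge3}\sum_i\gamma_j(i)\le d^{(p-2)/2}$.

(b) We have $1_{a=i}-1/k=\langle\phi(a),\phi(i)\rangle/k$. So $F=\sum_iu_i^{\otimes p}$ with $u_i\propto\phi(i)$, and $\sum_i\langle u_i,y\rangle^p\le\|F\||y|^p$ for all $y$. Since $p$ is even, H\"older's inequality in \eqref{eq:kron} gives
\[
\|F\bt F\|\le\max_{|G|=1}\sum_{i,i'}\langle u_i,Gu_{i'}\rangle^p\le\|F\|\max_{|G|=1}\sum_{i'}|Gu_{i'}|^p .
\]
Let $G$ have singular values $\gamma_r$ and right singular vectors $v_r$. Jensen's inequality gives $|Gu|^p\le\sum_r\gamma_r^2\langle v_r,u\rangle^p$. So the last sum is at most $\|F\|$, and $\Gamma\le1$.

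(c) We follow the argument of \cite{HW08,ZCH10}. The symmetric tensors have dimension at least $d^p/p!$. So for fixed unit vectors $u_j$,
\[
\Pr\big[|\langle F,u_1\otimes\dots\otimes u_p\rangle|\ge y\big]\le2e^{-cd^py^2}.
\]
A union bound over $\frac1{2p}$-nets, whose product has size $e^{Cd}$, gives $\|F\|^2\le Cd^{1-p}$ with probability at least $1-e^{-k}$. On the other hand, \eqref{eq:flat} gives $\|F\bt F\|\ge d^{-p/2}$. \qed

\end{document}
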